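# A Short Proof That Cyclic Skimming Is Optimal under One-Period Memory and Gain-Only Reference Effects

Claude

*Autonomous unpublished manuscript*

Hu, Chen and Hu (2016) solved a discounted infinite-horizon pricing problem in which demand is piecewise linear, the reference price is the previous price, and only perceived gains have a reference effect. They showed that the optimal strategy has finitely many explicit linear pieces and drives every price path into a single decreasing cycle. We give a short, self-contained proof of this theorem, including the formulas and the bounds on the cycle length and convergence time. The cycle comes from comparing an arbitrary reference price with the reference price zero. The formulas come from one supporting-line inequality, and the value function is never computed. We also show that the original bounds require a tie at the highest feasible price to be broken downward, and that they can otherwise fail by one period.

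*Key words:* dynamic pricing, gain-seeking, reference price effects, cyclic skimming

## 1. Introduction

A firm that sells repeatedly to the same market affects future demand through its current price, because consumers judge each price against a *reference price* formed from earlier ones (see Mazumdar et al. 2005 for a review). If demand is loss-averse, optimal prices settle down in the long run. If demand is gain-seeking, so that it responds more to a discount than to a surcharge, there is no optimal steady state (Kopalle et al. 1996, Popescu and Wu 2007).

Hu et al. (2016) determined what replaces the steady state when consumers recall only the last price and surcharges have no reference effect. Their main theorem consists of two statements, Propositions 3 and 4 in the manuscript version, whose numbering we use. The first gives the optimal strategy as a piecewise linear function. The second says that every price path soon enters one cycle, made of a regular price and successively deeper discounts.

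Their proof, the only one we know of, has five stages.

1. The Bellman equation is split into two problems. Value iteration gives convexity, and supermodularity gives monotone solutions.
2. The no-steady-state theorem is imported from the papers above and used to locate a first threshold.
3. Further thresholds are built together with a sequence of auxiliary value functions, each of which is identified with the true one on an interval.
4. These functions are shown to be quadratic by a recursion on their coefficients, with a curvature bound that keeps each maximization concave.
5. A limit argument shows that the construction stops, and the cycle is traced through the pieces.

This note obtains the cycle first. Every price increase goes to the same price. A firm that repeats a price has the worst possible continuation value, so it must be maximizing current profit, and an elementary comparison shows that it is not. By compactness, price changes are bounded away from zero. These facts alone prove that cyclic skimming is optimal, without convexity, monotonicity of the strategy, or an imported steady-state theorem.

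For the formulas, we evaluate the price that is optimal at one reference price at another. The resulting inequality gives both monotonicity and a linear equation among three consecutive prices. The pieces of the strategy then correspond to the number of discounts that remain, and their formulas follow by substitution. The auxiliary problems, value iteration, the quadratic value functions and the concavity check all disappear.

Several of the ideas have earlier sources. The theorem is due to Hu et al. (2016), as are the observations that all increases go to one price and that each piece maps into the piece below it. Cutting a price path at regeneration points is familiar from models with waiting consumers (Conlisk et al. 1984, Ahn et al. 2007, Besbes and Lobel 2015); see also the finite-horizon algorithms of Chen et al. (2017). Deriving a first-order condition from a smooth lower bound on the value function goes back to Benveniste and Scheinkman (1979), and Clausen and Strub (2020) develop it for nonconcave problems. Our monotonicity argument is the usual one for subgradients. Wang (2016) and Baek et al. (2025) obtain cycles in other reference price models, with heterogeneous arrivals and with a finite price set, respectively. Our contribution is the shorter proof, together with a correction at the highest feasible price.

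Section 2 sets up the model, Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs. Appendix B, on which the proofs do not depend, explains the correction.

## 2. Model

In period $t$ the firm faces a reference price $r_t\in[0,U]$ and charges $p_t\in[0,U]$. The next reference price is $r_{t+1}=\alpha r_t+(1-\alpha)p_t$. Writing $x^+=\max\{x,0\}$, demand is
$$D(r,p)=b-ap+\eta^+(r-p)^+-\eta^-(p-r)^+,$$
where $a,b>0$ and $\eta^+>\eta^-\ge0$. As in Hu et al. (2016), the marginal cost is zero, $U\ge b/(2a)$, and the following holds throughout.

**Assumption 1.** *$\alpha=0$ and $\eta^-=0$.*

Hu et al. also take $U\le b/a$ to keep demand nonnegative, which our proofs do not need. Put $\eta=\eta^+>0$ and $\pi(p)=p(b-ap)$. The profit in one period is
$$\Pi(r,p)=\pi(p)+\eta p\,(r-p)^+. \tag{1}$$

Let $V(r)$ be the optimal total profit from the initial reference price $r$, with discount factor $\gamma\in[0,1)$. It is the unique bounded solution of the Bellman equation
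$$V(r)=\sup_{p\in[0,U]}\{\Pi(r,p)+\gamma V(p)\}, \tag{2}$$
and a strategy that attains the supremum at every $r$ is optimal (Stokey et al. 1989, Chapter 4). We quote no other result.

By (2), $|V(r)-V(r')|\le\max_p|\Pi(r,p)-\Pi(r',p)|$. Hence $V$ is continuous and the supremum is attained. We say that $p$ is *optimal at* $r$ if it attains the supremum. By continuity, the set
$$\mathcal O=\{(r,p)\in[0,U]^2: V(r)=\Pi(r,p)+\gamma V(p)\}$$
of optimal pairs is compact.

For $r<U$, let $p^*(r)$ be the largest price optimal at $r$, as in Hu et al. Let $p^*(U)$ be the smallest price optimal at $U$. Appendix B covers the largest choice at $U$ as well.

The *path* from $r_0$ is given by $r_{t+1}=p^*(r_t)$. A step is a *markdown* if $r_{t+1}<r_t$ and a *markup* if $r_{t+1}>r_t$. A strategy is *cyclic skimming* if it has a periodic orbit with $r_0>r_1>\dots>r_{n-1}$ and $r_n=r_0$.

## 3. Optimal Pricing Strategy

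Let $r^*=p^*(0)$. The first lemma determines the dynamics.

**Lemma 1.** *Under Assumption 1:*

*(a) If $p^*(r)>r$, then $p^*(r)=r^*$.*

*(b) There is $\delta>0$ such that every $(r,p)\in\mathcal O$ has $p>0$ and $|p-r|\ge\delta$.*

Thus every path makes at most $U/\delta$ markdowns and then jumps to $r^*$. Applied to the path from $r^*$, this already shows that $p^*$ is cyclic skimming.

To find the prices, let $\kappa(r)$ be the number of markdowns before the first markup on the path from $r$, and define
$$q(r)=\begin{cases}p^*(r), & p^*(r)<r,\\ 0, & p^*(r)>r.\end{cases}$$

**Lemma 2.** *Under Assumption 1, $q$ is nondecreasing. If $p=q(r)>0$, then*
$$2(a+\eta)p=\eta r+b+\gamma\eta\,q(p). \tag{3}$$

At the last markdown of a run we have $q(p)=0$, so (3) can be solved backward from there. To record the solution, set $m_1=0$, $s_0=1$ and, for $k\ge1$,
$$m_{k+1}=\frac{\gamma\eta}{2(a+\eta)-m_k\eta},\qquad s_k=1+m_ks_{k-1},\qquad \ell_k(r)=\frac{\eta r+s_kb}{2(a+\eta)-m_k\eta}. \tag{4}$$
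By induction $0\le m_k<1$, so the denominators are positive. Unrolling the recursion for $s_k$ gives the expressions of Hu et al.:
$$\ell_1(r)=\frac{\eta r+b}{2(a+\eta)},\qquad \ell_{k+1}(r)=\frac{\eta r+b+\sum_{i=0}^{k}\big(\prod_{j=0}^{i}m_{k+1-j}\big)b}{2(a+\eta)-m_{k+1}\eta}.$$

The next two propositions are their Propositions 3 and 4.

**Proposition 1.** *Under Assumption 1, there are an integer $N\ge0$ and thresholds $0<R_0<\dots<R_N<R_{N+1}=U$ such that*
$$p^*(r)=\begin{cases} r^*, & 0\le r\le R_0,\\ \ell_1(r), & R_0<r<R_1,\\ \ell_{k+1}(r), & R_k\le r<R_{k+1},\quad k=1,\dots,N.\end{cases}$$

**Proposition 2.** *Under Assumption 1, with $p^*(U)$ chosen as in Section 2 and $N$ as in Proposition 1, every path reaches $r^*$ within $N+2$ periods. The path from $r_0=r^*$ is the only periodic orbit. Its period $n$ satisfies $2\le n\le N+2$, and $r_0>r_1>\dots>r_{n-1}$. In particular, $p^*$ is a cyclic skimming strategy.*

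The proof gives the pieces a direct meaning. The firm charges $\ell_k(r)$ when exactly $k$ markdowns remain, and $N+1$ is the length of the longest run of markdowns.

## 4. Conclusion

Under Assumption 1, the theorem of Hu et al. (2016) has two separate sources. The cycle arises because a markup erases the past and repeating a price is never optimal. The linear pieces arise because the first-order conditions along a run of markdowns are linear. Both arguments use the fact that neither the profit from a markup nor the resulting reference price depends on the current reference price. This fails when $\alpha>0$ or $\eta^->0$, and we make no claim about those cases.

## Appendix A: Proofs of Lemmas and Propositions

### Proof of Lemma 1

(a) Let $F(p)=\pi(p)+\gamma V(p)$. This is the objective in (2) at $r=0$, so $r^*$ is its largest maximizer. Since $\Pi(r,\cdot)\ge\pi$, every $r$ satisfies
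$$V(r)\ \ge\ \Pi(r,r^*)+\gamma V(r^*)\ \ge\ F(r^*)\ =\ V(0). \tag{5}$$
Suppose that some $p\ge r$ is optimal at $r$. Then $V(r)=F(p)\le F(r^*)$, so equality holds throughout (5). Hence $V(r)=V(0)$ and $r^*$ is optimal at $r$. Moreover $p$ maximizes $F$, so $p\le r^*$. If $p^*(r)>r$, then $r<U$ and $p^*(r)$ is the largest optimal price, so $p^*(r)=r^*$.

(b) Suppose that $p\in\{0,r\}$ is optimal at $r$. In both cases $V(p)=V(0)$, using the previous paragraph when $p=r$. By (5), no price has a smaller continuation value, so $p$ must maximize $\Pi(r,\cdot)$. Since $\Pi(r,p)=\pi(p)$ and $\Pi(r,\cdot)\ge\pi$, it also maximizes $\pi$ on $[0,U]$. Thus $p=b/(2a)>0$, and so $r=p$. But then, for small $h>0$,
$$\Pi(r,r-h)-\Pi(r,r)=\eta rh-(a+\eta)h^2>0,$$
a contradiction. Therefore $p>0$ and $|p-r|>0$ on $\mathcal O$. Let $\delta$ be the minimum of $|p-r|$ on this compact set. ∎

### Proof of Lemma 2

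Charge the price $p^*(r)$ at another reference price $x$. By (1), the current profit changes by at least $\eta q(r)(x-r)$, and the continuation value does not change. Hence
$$V(x)\ge V(r)+\eta\,q(r)(x-r)\qquad\text{for all }x,r\in[0,U]. \tag{6}$$
Adding (6) to the same inequality with $x$ and $r$ exchanged gives $(q(x)-q(r))(x-r)\ge0$. So $q$ is nondecreasing.

Now let $p=q(r)>0$. For every $x\in[0,U]$, inequality (6) at $p$ and the optimality of $p$ at $r$ give
$$\Pi(r,x)+\gamma\eta\,q(p)(x-p)\ \le\ \Pi(r,x)+\gamma V(x)-\gamma V(p)\ \le\ \Pi(r,p),$$
with equality at $x=p$. On the interval $(0,r)$, which contains $p$, the left side is a quadratic in $x$. Its derivative therefore vanishes at $p$, which is (3). ∎

### Proof of Proposition 1

*Prices.* We show by induction that $\kappa(r)=k\ge1$ implies $p^*(r)=\ell_k(r)$. The price $p=p^*(r)=q(r)$ is positive and has $\kappa(p)=k-1$. Hence
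$$\gamma\eta\,q(p)=m_k(\eta p+s_{k-1}b).$$
Indeed, both sides vanish if $k=1$, and for $k>1$ this is the induction hypothesis combined with (4). Substituting in (3) gives $(2(a+\eta)-m_k\eta)p=\eta r+s_kb$, as required.

*Thresholds.* Let $q^j$ denote the $j$-th iterate of $q$. Optimal prices are positive and $q(0)=0$, so for $k\ge0$ we have $\kappa(r)>k$ exactly when $q^{k+1}(r)>0$. By Lemma 2, $\kappa$ is therefore nondecreasing. No markup is possible at $U$, so $N=\kappa(U)-1$ is nonnegative. Put $R_{-1}=0$, $R_{N+1}=U$ and
$$R_k=\inf\{r:\kappa(r)>k\},\qquad k=0,\dots,N.$$
If $\kappa(r)>k\ge0$, then $\kappa(q(r))>k-1$, so $r\ge q(r)+\delta\ge R_{k-1}+\delta$. Hence $0<R_0<\dots<R_N\le U$, and $\kappa=k$ on $(R_{k-1},R_k)$ for $0\le k\le N+1$. With Lemma 1(a), this proves the formula between the thresholds.

*Values at the thresholds.* We use that $\mathcal O$ is closed. Letting $r\uparrow R_0$ shows that $r^*$ is optimal at $R_0$ and that $R_0+\delta\le r^*\le U$. Thus $p^*(R_0)\ge r^*>R_0$, and Lemma 1(a) gives $p^*(R_0)=r^*$.

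If $k\ge1$ and $R_k<U$, let $r\downarrow R_k$. Closedness gives $p^*(R_k)\ge\ell_{k+1}(R_k)$. The reverse inequality follows from $p^*(R_k)=q(R_k)\le q(r)=\ell_{k+1}(r)$.

*The last threshold.* Suppose that $R_N=U$. Then $N\ge1$, because $R_0<U$. Letting $r\uparrow U$ shows that $\ell_N(U)$ is optimal at $U$, where the smallest optimal price is $p^*(U)=\ell_{N+1}(U)$.

If $\gamma>0$, induction in (4) shows that $m_k$ is strictly increasing and $s_k$ is nondecreasing. So $\ell_N(U)<\ell_{N+1}(U)$, a contradiction.

If $\gamma=0$, then $q=0$ on $[0,R_0]$ and $q=\ell_1$ on $(R_0,U]$. So $q$ is nondecreasing and left-continuous, and the same is true of $q^{N+1}$. But $q^{N+1}$ vanishes on $[0,U)$ and not at $U$, again a contradiction. Hence $R_N<U$. ∎

### Proof of Proposition 2

By Lemma 1, the path from $r$ makes $\kappa(r)$ markdowns and then moves to $r^*$. This takes $\kappa(r)+1\le\kappa(U)+1=N+2$ periods. By Lemma 1(a), the first step from $r^*$ is not a markup. So the path from $r^*$ decreases strictly until it returns, after $n=\kappa(r^*)+1\ge2$ periods. Every periodic orbit contains $r^*$ and therefore equals this one. ∎

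## Appendix B: Ties at the Highest Price

Hu et al. select the largest optimal price everywhere, including at $U$. If the optimal price at $U$ is unique, their strategy is $p^*$, and Propositions 1 and 2 are exactly their statements.

Suppose instead that there is a tie at $U$ and the largest price is chosen. Proposition 1 is unaffected, since it concerns only $r<U$. A path from $r_0<U$ stays below $U$ until its first markup, so it still reaches $r^*$ within $N+2$ periods. The path from $U$ begins with a markdown by Lemma 1(b), so it needs at most $N+3$ periods.

Thus Proposition 2 remains true with one change: the bound becomes $N+3$ for the path from $U$, and hence for $n$ if $r^*=U$. The following example shows that this change cannot be avoided.

**Example.** Let $a=b=U=1$, $\eta=18$ and $\gamma=4/9$. Then $\Pi=\max\{\pi,G\}$ with $G(r,p)=p(1+18r-19p)$, and on $[0,1]$
$$\ell_1(r)=\frac{18r+1}{38}\ <\ \ell_2(r)=\frac{342r+23}{650}\ <\ 1.$$
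Put $v=171/65$ and $V_1(r)=(18r+1)^2/76+\gamma v$. We claim that $V=\max\{v,V_1\}$. Substituting this function into the right side of (2) gives the largest of four maxima over $p\in[0,1]$:

- The maximum of $\pi(p)+\gamma v$ is $1/4+76/65<v$.
- The function $\pi(p)+\gamma V_1(p)$ has derivative $(23+34p)/19>0$. Its maximum is $v$, attained at $p=1$.
- The maximum of $G(r,p)+\gamma v$ is $V_1(r)$, attained only at $\ell_1(r)$.
- The maximum $V_2(r)$ of $G(r,p)+\gamma V_1(p)$ is attained only at $\ell_2(r)$. We have $V_2(1)=V_1(1)=1539/260$ and $(V_2-V_1)'=18(\ell_2-\ell_1)>0$. So $V_2<V_1$ on $[0,1)$.

Hence $\max\{v,V_1\}$ solves (2), which proves the claim.

It follows that $p^*=1$ on $[0,R_0]$ and $p^*=\ell_1$ on $(R_0,1)$, where $R_0=(38/\sqrt{13}-1)/18\approx0.530$ solves $V_1=v$. This forces $N=0$ in Proposition 1.

At $U=r^*=1$, both $\ell_1(1)=1/2$ and $\ell_2(1)=73/130$ are optimal. The smaller price gives the orbit $\{1,\ 1/2\}$, of period $N+2$. The larger gives $\{1,\ 73/130,\ 19/65\}$, of period $N+3$.
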